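# The Limits of Shortcut Screening: Cube-Root and Square-Root Laws for Causal Information under Process Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When a shortcut $S$ screens a causal feature $C$ from the reward $R$, optimal Information Bottleneck (IB) representations keep nothing about $C$ beyond $S$. Chen et al. (2026) use this picture to explain brittle reasoning and propose step-wise rewards as a remedy. We ask how much causal information $I(Z^*;C\mid S)$ an optimum can retain when screening holds only up to a defect $I(R;C\mid S)\le\delta$. For one binary outcome reward, the answer is $\Theta(\delta\log^2(1/\delta))$. For $T$ binary process rewards scored step by step, it is $\Theta((\delta T^2)^{1/3})$. When the rewards are scored jointly, it is $(\delta T^2)^{1/2-o(1)}$. The last two laws hold for $\delta\le1$ and large $\delta T^2$. One nat of defect can therefore force $T^{1-o(1)}$ nats of causal information into every joint optimum, while no design of step-wise rewards forces more than $O(T^{2/3})$. Our main construction uses point–line incidences to create exponentially many tied shortcut solutions, and a locally decodable code to break the tie.

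## 1 Introduction

Models trained on outcome rewards often rely on features that work only on the training distribution. Chen et al. (2026) study this failure through the IB principle. Their Shortcut Screening Theorem assumes $R\perp C\mid S$. It concludes that $I(Z^*;C\mid S)$ is zero, or at most an unspecified $\varepsilon$ in the approximate case. They then argue that process rewards exclude the shortcut by demanding mutual information at every step.

Both claims concern the same quantity: the causal information that an optimum keeps when screening is slightly imperfect. A lower bound on its worst case limits how small $\varepsilon$ can be made. An upper bound limits what any process reward can achieve.

One might expect an optimum to keep about $\delta$ nats of a feature that adds only $\delta$ nats of predictive power. It can keep far more. When many compressions of the shortcut are equally good, the causal feature can tell the encoder which one to use. We determine the size of this effect.

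- **The Approximate Screening Theorem.** We find the exact order of the retained information when it is small. For outcome rewards it is $\delta\log^2(1/\delta)$.
- **A Cube-Root Law for Step-wise Supervision.** The step-wise objective of Chen et al., combined with their compression penalty, retains $O((\delta T^2)^{1/3})$ nats. This is tight up to a constant.
- **A Square-Root Law for Joint Supervision.** Scoring each verdict conditionally on the earlier ones raises the exponent to $1/2$. In our construction, every near-optimal representation, together with $S$, determines 99% of the causal bits on average.

## 2 Related Work

### 2.1 Sufficiency and the Information Bottleneck

The IB objective is due to Tishby et al. (1999). Harremoës and Tishby (2007) observed that a sufficient statistic preserves the IB curve. Armstrong (2026) proved that every minimizer factors through such a statistic, which settles the case $\delta=0$. Hirche and Winter (2020) and Tavakoli and Bose (2026) bound the change in the optimal *value* under approximate sufficiency.

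The closest result is the averaging lemma of Tavakoli and Bose. In our setting it yields the upper bounds $O(\sqrt\delta\,(T+\log(1/\delta)))$ for joint scoring and $O(T\sqrt\delta\log(e/\delta))$ for step-wise scoring. We improve these polynomially for outcome and step-wise rewards, and show that the first is nearly attained for long rewards. A gap in optimal values does not by itself give such a lower bound, since one bit of $C$ can produce a large gap. We know of no earlier matching lower bounds on what the *minimizers* retain.

### 2.2 Common Information and Local Decoding

Our proofs borrow several ideas. A point and a line through it are a classical example of mutual information that cannot be extracted (Muchnik, 1998). Disjoint recovery sets come from locally decodable codes and private information retrieval (Katz and Trevisan, 2000; Fazeli et al., 2015). Our use of them was suggested by conditional disclosure of secrets (Liu et al., 2017), and our parity test is a small span program (Karchmer and Wigderson, 1993). Theorem 2 uses conditioning on samples, in the spirit of Montanari (2008), and a first-order transition like that of the mean-field three-state Potts model (Wu, 1982). The new step is to combine these objects into sources whose IB optima can be controlled among all encoders.

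## 3 Preliminaries and Problem Formulation

### 3.1 Sources and Encoders

All variables are finite and logarithms are natural. We write $H_b$ for binary entropy and $D$ for relative entropy, identifying a Bernoulli law with its mean.

**Definition 1 (Defect and Retention).** A *source* is a joint law of an input $X=(S,C)$ and rewards $R\in\{0,1\}^T$. Its *defect* is $I(R;C\mid S)$. An *encoder* is a channel from $X$ to $Z$, so that $R-X-Z$ is a Markov chain. Its *retention* is
$$\lambda(Z)=I(Z;C\mid S)=I(X;Z)-I(S;Z).$$

### 3.2 The Step-wise and Joint Objectives

Fix a compression weight $\beta\in(0,1)$ and put $\gamma=1/\beta$. Constants may depend on $\beta$. Define
$$\mathcal L_{\rm step}(Z)=I(X;Z)-\gamma\sum_{t=1}^T I(Z;R_t),\qquad \mathcal L_{\rm joint}(Z)=I(X;Z)-\gamma I(Z;R).$$
For $T=1$, both equal the IB objective of Chen et al. divided by $\beta$. Since $I(Z;R)=\sum_t I(Z;R_t\mid R_{<t})$, the two differ only in the conditioning. Minimizers exist by the usual cardinality bound (Witsenhausen and Wyner, 1975).

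Separate states $Z_t$ are also covered. If a trajectory minimizes $I(X;Z_{1:T})-\gamma\sum_tI(Z_t;R_t)$, then the tuple $Z_{1:T}$ minimizes $\mathcal L_{\rm step}$. Indeed, the tuple is at least as informative as each state, and repeating one state at every step is feasible.

**Definition 2 (Maximal Retention).** For either objective, $\Lambda(\delta,T)$ is the supremum of $\lambda(Z^*)$ over sources of defect at most $\delta$ and their minimizers $Z^*$.

Each lower bound below holds for *every* minimizer on the constructed source.

### 3.3 Resampling an Encoder

The next lemma refines the averaging argument of Armstrong and of Tavakoli and Bose. Put $M=2^T-1$ and $\psi(d)=d\ln(eM/d)$, which increases on $[0,1]$.

**Lemma 1 (Resampling).** Let $U$ determine $S$ and be independent of $(R,Z)$ given $X$. Generate $\tilde Z$ from $U$ through $P_{Z|U}$. Then:

(a) $I(X;Z)-I(X;\tilde Z)\ge\lambda(Z)-I(U;C\mid S)$.

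(b) $I(R_t;Z)-I(R_t;\tilde Z)\le2\sqrt{I(R_t;Z\mid U)}$.

(c) If $U=S$, then $I(R;Z)-I(R;\tilde Z)\le\psi(d)$ for some $d\in[0,1]$ with $d^2\le I(R;C\mid S)\min\{\lambda(Z),2\}$.

*Proof.* The pairs $(U,Z)$ and $(U,\tilde Z)$ have the same law. Data processing gives
$$I(X;\tilde Z)\le I(U;Z)\le I(S;Z)+I(U;C\mid S),$$
which proves (a).

For (b), write $p=\sin^2\theta$ and $q=\sin^2\theta'$ with angles in $[0,\pi/2]$. The derivative of $H_b(\sin^2\theta)$ is $4y\ln y/(1+y^2)$ with $y=\cot\theta$, so its magnitude is at most $4/e$. By Jensen's inequality, $D(p\|q)\ge-2\ln\cos(\theta-\theta')\ge(\theta-\theta')^2$. Hence $|H_b(p)-H_b(q)|\le2\sqrt{D(p\|q)}$. Average this over the common law of $Z$ and $\tilde Z$, and use $D(P_{R_tZ}\|P_{R_t\tilde Z})\le I(R_t;Z\mid U)$.

For (c), let $d$ be the total variation distance between $P_{RZ}$ and $P_{R\tilde Z}$. We have
$$P_{RZ}-P_{R\tilde Z}=\mathbb E\big[(P_{R|X}-P_{R|S})\otimes(P_{Z|X}-P_{Z|S})\big].$$
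Cauchy–Schwarz and Pinsker's inequality give $2d\le\sqrt{2I(R;C\mid S)}\sqrt{\min\{2\lambda,4\}}$. Couple the two laws so that the representations agree and the rewards differ with probability $d$. By Fano's inequality, the conditional entropies differ by at most $H_b(d)+d\ln M\le\psi(d)$. ∎

## 4 Theoretical Derivations and Proofs

We first treat small retention, and then the two laws for long rewards.

### 4.1 Theorem 1: The Approximate Screening Theorem

**Theorem 1 (Stability of Screening).** Let $0<\delta\le1$, $\ell=T+\ln(1/\delta)$ and $u=\ell\sqrt\delta$. Then
$$\Omega(\min\{u^2,1\})\le\Lambda_{\rm joint}(\delta,T)\le\min\{4\gamma^2u^2,\,3\gamma u\}.$$

*Proof.* **Step 1: The upper bound.** For a minimizer, Lemma 1(a,c) gives $\lambda\le\gamma\psi(d)$. If $\lambda\le\delta$, the claim is immediate. Otherwise $d_0=\sqrt{\delta\min\{\lambda,2\}}$ is at least $\max\{d,\delta\}$, so
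$$\psi(d)\le\psi(\max\{d,\delta\})\le d_0\ln(eM/\delta)\le2\ell d_0.$$
Thus $\lambda\le2\gamma u\sqrt{\min\{\lambda,2\}}$, which implies both bounds.

**Step 2: A source.** Put $\rho=c_0\min\{u^2,1\}$, $L=\ln(M/\rho)$ and $\epsilon=5/L$. Since $\rho\le c_0\delta\ell^2$,
$$L\ge(\ell-1)\ln2-2\ln\ell+\ln(1/c_0).$$
A small constant $c_0$ therefore ensures $L\ge\ell/2$ and $\epsilon\le\min\{\beta,1-\beta\}$.

Let $S=0$ with probability $1-\rho$, and otherwise let $S$ be uniform on $\{1,\dots,M\}$. Let $C$ be an independent uniform sign. Draw $B\sim{\rm Bern}(\beta+\epsilon C)$ and write $R=BS$ in binary. For small $c_0$, the defect is
$$\rho I(B;C)\le\frac{25\rho}{\beta(1-\beta)L^2}\le\delta.\tag{1}$$

**Step 3: Every minimizer uses $C$.** The encoder $Z_0=S\,\mathbf 1[C=1]$ satisfies
$$I(X;Z_0)\le\tfrac\rho2(L+2),\qquad I(R;Z_0)\ge\tfrac\rho2D(\beta+\epsilon\,\|\,\beta\rho/M)\ge\tfrac\rho2\big((\beta+\epsilon)L-\ln2\big).$$
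Hence every minimizer $Z$ has $\mathcal L_{\rm joint}(Z)\le-\gamma\rho$. Its resampling from $S$ has nonnegative objective, because $I(R;\tilde Z)\le I(R;\tilde Z\mid B)=\beta I(S;\tilde Z)$.

Lemma 1 now gives $\psi(d)\ge\rho$. Since $\psi(\rho/4L)<\rho$, we get $d>\rho/4L$. Together with (1) and Lemma 1(c), this gives $\lambda\ge\beta(1-\beta)\rho/400$. ∎

**Implication.** For outcome rewards, the best $\varepsilon$ in a screening theorem is $\Theta(\delta\log^2(1/\delta))$ as $\delta\to0$.

### 4.2 Theorem 2: The Cube-Root Law

**Theorem 2 (Strength of Step-wise Supervision).** For all $\delta>0$,
$$\Lambda_{\rm step}(\delta,T)\le3(\gamma^2\delta T^2)^{1/3}.$$
There is a constant $K_0$ such that $\Lambda_{\rm step}(\delta,T)=\Theta((\delta T^2)^{1/3})$ whenever $K_0/T^2\le\delta\le T$.

*Proof.* **Step 1: Simulated rewards replace the causal feature.** Let $U$ consist of $S$ and $j$ independent draws from $P_{R|X}$. Then $I(U;C\mid S)\le j\delta$.

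Fix $t$ and put $p=\Pr(R_t=1\mid X)$. Let $N_t$ count the draws whose $t$-th bit is one, and set $\hat p=(N_t+1)/(j+2)$. The binomial bound $\mathbb E[p/(N_t+1)\mid X]\le1/(j+1)$, and its counterpart for zeros, give
$$I(R_t;Z\mid U)\le I(R_t;X\mid U)\le\mathbb E D(p\|\hat p)\le\mathbb E\Big[\frac{p^2}{\hat p}+\frac{(1-p)^2}{1-\hat p}-1\Big]\le\frac1{j+1}.$$
By Lemma 1(a,b), a minimizer has $\lambda\le j\delta+2\gamma T/\sqrt{j+1}$. Taking $j=\lfloor(\gamma T/\delta)^{2/3}\rfloor$ proves the upper bound.

**Step 2: A tie on three symbols.** Let $s$ have the uniform law $\pi$ on $\mathbb Z_3$. Let $B\sim{\rm Bern}(p)$ be independent, and consider the three rewards $B\,\mathbf 1[s=r]$. An encoder $W$ of $s$ has step-wise objective $-\mathbb E F_p(P_{s|W})$, where
$$F_p(\nu)=\sum_{r}\phi_p(\nu_r),\qquad\phi_p(x)=\gamma D(px\|p/3)-x\ln(3x).$$
We have $F_p(\pi)=0$ and
$$\phi_p''(x)=\frac1x\Big(\frac{\gamma p}{1-px}-1\Big).$$
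Let $p_*$ be the largest $p\in[0,\beta]$ for which $F_p\le0$ everywhere. The function $\phi_p$ is concave for small $p$ and strictly convex for $p=\beta$, so $0<p_*<\beta$.

We claim that $\phi_{p_*}''(1/3)<0$. A positive value would make $F_{p_*}$ positive near $\pi$. A zero value would imply $\phi_{p_*}'''(1/3)>0$, and $F_{p_*}$ would become positive in the direction $(2,-1,-1)$.

Consequently $F_p\le0$ on a fixed neighborhood of $\pi$ for all $p$ near $p_*$. Choose points where $F_p>0$ as $p\downarrow p_*$, and take a convergent subsequence. Its limit satisfies $\nu_*\ne\pi$ and $F_{p_*}(\nu_*)=0$.

The function $p\mapsto\sum_rD(p\nu_{*r}\|p/3)$ is convex and vanishes at zero. For $0\le\epsilon\le1-p_*$, it follows that
$$F_{p_*+\epsilon}(\nu_*)\ge a_0\epsilon,\qquad a_0=D(\nu_*\|\pi)/p_*>0.\tag{2}$$
Let $W_*$ be the encoder with three equally likely outputs whose posteriors are the cyclic shifts of $\nu_*$.

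**Step 3: Each causal bit breaks many ties.** For a small constant $c_1$, set
$$k=\lfloor c_1(\delta T^2)^{1/3}\rfloor,\qquad N=\lfloor T/3k\rfloor,\qquad\epsilon=4/(a_0N).$$
With $K_0=c_1^{-3}$ we have $1\le k\le c_1T$. Thus $N\ge T/6k$ and $\epsilon\le\min\{p_*,1-p_*\}$.

Take $S\in\mathbb Z_3^{k\times N}$ and $C\in\{\pm1\}^k$ uniform and independent. Draw independent masks $B_i\sim{\rm Bern}(p_*+\epsilon C_i)$. The rewards are $R_{ilr}=B_i\mathbf 1[S_{il}=r]$, padded with zeros to length $T$. Writing $b_0=p_*(1-p_*)$, the defect is at most
$$I(B;C)\le k\epsilon^2/b_0\le576k^3/(a_0^2b_0T^2)\le\delta.$$

Consider the encoder that outputs $C$ and applies $W_*$ independently to each $S_{il}$ with $C_i=1$. By (2), its objective is at most $k\ln2-kNa_0\epsilon/2\le-k$.

**Step 4: The gain requires $\Omega(k)$ nats.** Let $Z$ be a minimizer and $\tilde Z$ its resampling from $S$. The symbols of $S$ are independent, so $I(S;\tilde Z)\ge\sum_{i,l}I(S_{il};\tilde Z)$. Each $B_i$ is ${\rm Bern}(p_*)$ and independent of $(S,\tilde Z)$. Since $F_{p_*}\le0$, we get $\mathcal L_{\rm step}(\tilde Z)\ge0$.

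Put $\lambda_i=I(C_i;S,Z)$, so that $\sum_i\lambda_i\le\lambda$. The $\chi^2$ bound on $D$ and Pinsker's inequality give
$$I(R_{ilr};Z\mid S)\le I(B_i;S,Z)\le\frac{\epsilon^2}{b_0}\,\mathbb E\big[\mathbb E[C_i\mid S,Z]^2\big]\le\frac{2\epsilon^2\lambda_i}{b_0}.$$
By Lemma 1(a,b) and Cauchy–Schwarz,
$$-k\ge\mathcal L_{\rm step}(Z)\ge-6\gamma N\epsilon\sqrt{2k\lambda/b_0}.$$
Since $N\epsilon=4/a_0$, we conclude that $\lambda=\Omega(k)$. ∎

### 4.3 Theorem 3: The Square-Root Law

The preceding construction spends part of the defect on each causal bit. We now let each example test a single, randomly chosen causal bit. A code makes that one test bear on a large part of the representation.

**Theorem 3 (Strength of Joint Supervision).** Let $0<\delta\le1$, and let $\tau=T\sqrt\delta$ be sufficiently large. There is a source of defect at most $\delta$, with $C$ uniform on $\{\pm1\}^k$ and independent of $S$, such that:

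1. $k\ge\tau\exp(-O(\sqrt{\ln\tau\,\ln\ln\tau}))$.
2. For every encoder with $\mathcal L_{\rm joint}(Z)\le\min\mathcal L_{\rm joint}+k$, the bits of $C$ can be decoded from $(S,Z)$ with average error at most $1/100$. In particular, $\lambda(Z)\ge0.6k$.

If $\delta\le T^{-\omega}$ for a fixed $\omega\in(0,2)$, one can take $k=\Omega(\tau/(\ln\tau)^{2+4/\omega})$.

Theorem 1 gives the upper bound $3\gamma(\tau+1)$. Hence $\Lambda_{\rm joint}(\delta,T)=(\delta T^2)^{1/2-o(1)}$ as $\delta T^2\to\infty$.

We need two ingredients. For the first, let $\mathbb F$ be a field whose order $Q$ is a power of 3, and put $h=\ln Q$ and $\kappa=1/40$. For $(a,b,r)\in\mathbb F^3$, define
$$Y^+=(a,r),\qquad Y^-=(b,r+ab),\qquad v=a-b,\qquad\bar v=a+b.$$
The views $Y^+$ and $Y^-$ are a point and an incident line.

**Lemma 2 (Incidence Inequality).** There is $\xi=O(Q^{-1/50})$ such that every distribution on $\mathbb F^3$ satisfies
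$$\tfrac34\big[H(Y^+)+H(Y^-)\big]+\kappa H(v)-H(a,b,r)\ge-(\tfrac14-\kappa)h-\xi.$$

The proof is in Appendix A. Conditioning the uniform law on either view makes the left side exactly $-(\frac14-\kappa)h$. Each triple thus offers a choice between two tied, almost optimal compressions.

**Definition 3 (Parity Code).** A $(k,n,m)$ parity code is a map $w:\{\pm1\}^k\to\{\pm1\}^n$ with the following property. For each $i$ there are $m\ge1$ disjoint *recovery sets* $A\subseteq[n]$ such that $\prod_{j\in A}w_j(c)=c_i$ for all $c$.

Such a map is injective, so $k\le n$.

*Proof of Theorem 3.* Steps 1–5 prove statement 2 for any parity code satisfying
$$T\ge Kn\ln(2n),\qquad\tau m\ge Kkn,\tag{3}$$
where $K$ is a large constant. Step 6 supplies the codes.

**Step 1: The source.** Choose the largest $Q$ with $h\le T/6n$. By (3), we have $h\ge T/7n$ and $n\xi\le1$. Let $S=(S_1,\dots,S_n)$ consist of independent uniform triples. From now on, $Y^\pm$ denotes the vector of all $n$ corresponding views.

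For $i\in[k]$ and a sign $\sigma$, define a vector $E_i^\sigma\in\mathbb F^n$. Each recovery set $\{j_1,\dots,j_q\}$ of $i$ contributes the entries
$$\bar v_{j_1}+v_{j_2},\quad\dots,\quad\bar v_{j_{q-1}}+v_{j_q},\quad\bar v_{j_q}+\sigma v_{j_1}.\tag{4}$$
We call the last one the *closing* entry. Each index $j$ outside these sets contributes $v_j$.

Put $\epsilon=\sqrt\delta$ and $\alpha=\min\{1,\gamma-1\}$. Let $\sigma_i$ be $C_i$ multiplied by an independent sign of mean $\epsilon$. The reward is a pair $R=(J,V)$, whose row in the following table is chosen independently of everything else.

| Probability | Tag $J$ | Value $V$ |
|---|---|---|
| $\beta(1-\alpha)$ | full | $S$ |
| $\frac34\beta\alpha$ | point | $Y^+$ |
| $\frac34\beta\alpha$ | line | $Y^-$ |
| $\beta\alpha\kappa/k$, for each $i$ | $(i,\sigma_i)$ | $E_i^{\sigma_i}$ |
| the remainder | blank | $0$ |

The non-blank rows have total probability at most $\beta(1+\alpha)\le1$. The reward takes at most $(2k+4)Q^{3n}\le2^T$ values, so we encode it injectively in $T$ bits. Its defect is
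$$I(J;C)=\beta\alpha\kappa\big(\ln2-H_b(\tfrac{1+\epsilon}2)\big)\le\beta\delta.$$

**Step 2: The objective.** Expanding $I(R;Z)=I(J;Z)+H(V\mid J)-H(V\mid J,Z)$ gives
$$\mathcal L_{\rm joint}(Z)=L_0+\lambda(Z)-\gamma I(J;Z)+\frac\alpha k\sum_i\Phi_i(Z).\tag{5}$$
Here $L_0=H(S)-\gamma H(V\mid J)$ does not depend on $Z$, and
$$\Phi_i(Z)=\tfrac34\big[H(Y^+\mid Z)+H(Y^-\mid Z)\big]+\kappa H(E_i^{\sigma_i}\mid\sigma_i,Z)-H(S\mid Z).$$
Also $0\le\gamma I(J;Z)\le\gamma I(J;C)\le1$. Define
$$\Phi_*=-(\tfrac14-\kappa)nh-\tfrac12\kappa mh,\qquad\Delta=\tfrac12\kappa mh\epsilon.$$
By (3), $\alpha\Delta\ge\alpha\kappa\tau m/14n\ge300k$.

**Step 3: An encoder that follows the code.** Let $Z_0$ consist of $C$ and the view $Y_j^{w_j(C)}$ of each triple. Given $Z_0$, the $v_j$ are independent and uniform, and they determine $S$. Hence
$$H(S\mid Z_0)=H(Y^+\mid Z_0)+H(Y^-\mid Z_0)=nh.$$
Moreover, $\bar v_j$ equals $-w_j(C)v_j$ plus a known constant. The linear part of (4) therefore has a one-dimensional kernel if $\sigma=\prod_l w_{j_l}(C)=C_i$, and is invertible otherwise.

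Thus $E_i^\sigma$ has conditional entropy $(n-m)h$ when $\sigma=C_i$, and $nh$ otherwise. This gives $\Phi_i(Z_0)=\Phi_*-\Delta$, and so
$$\min\mathcal L_{\rm joint}\le L_0+\alpha\Phi_*+k\ln2-\alpha\Delta.\tag{6}$$

**Step 4: A bound for every posterior.** In this step $S$ has an arbitrary distribution. Fix $i$. Let $G$ consist of the non-closing entries of $E_i^\sigma$, and let $G'$ add $v_{j_1}$ from each recovery set. Then $H(G)\ge H(G')-mh$.

Each of $E_i^+$ and $E_i^-$ determines $G$. Together they determine $G'$, because the characteristic is odd. By monotonicity and submodularity,
$$H(E_i^\pm)\ge H(G')-mh,\qquad H(E_i^+)+H(E_i^-)\ge2H(G')-mh.$$
For $|\theta|\le1$, a convex combination of these inequalities gives
$$H_\theta:=\tfrac{1+\theta}2H(E_i^+)+\tfrac{1-\theta}2H(E_i^-)\ge H(G')-\tfrac12mh(1+|\theta|).$$

Reorder $[n]$ so that each recovery set appears consecutively, in the order used in (4). The $j$-th entry of $G'$ is then $v_j$ plus a function of $S_{<j}$. The chain rule yields
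$$H(G')\ge\sum_jH(v_j\mid S_{<j}),\qquad H(Y^\pm)\ge\sum_jH(Y_j^\pm\mid S_{<j}).$$
Apply Lemma 2 to each conditional law of $S_j$ given $S_{<j}$, average, and sum over $j$. Since $n\xi\le1$,
$$\tfrac34\big[H(Y^+)+H(Y^-)\big]+\kappa H_\theta-H(S)\ge\Phi_*-\tfrac12\kappa mh|\theta|-1.\tag{7}$$

**Step 5: The gain requires knowing $C$.** Fix any encoder $Z$. Let $P_\pm$ be the laws of $(S,Z)$ given $C_i=\pm1$, and let $d_i$ be their total variation distance.

We use the standard representation of a binary-input channel as a degraded erasure channel. With fresh randomness, set $U_i=0$ with probability $\min\{P_+,P_-\}/P_{C_i}$, evaluated at $(S,Z)$. Otherwise set $U_i=C_i$. Then $\mathbb E|U_i|=d_i$. Given $U_i=0$, the sign $C_i$ is uniform and independent of $(S,Z)$.

It follows that, given $(Z,U_i)$, the sign $\sigma_i$ is independent of $S$ and has mean $\epsilon U_i$. Conditioning on $U_i$ does not increase the positive terms of $\Phi_i$, and it decreases $H(S\mid Z)$ by at most $\ln3$. Applying (7) to $P_{S|Z,U_i}$ with $\theta=\epsilon U_i$ gives
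$$\Phi_i(Z)\ge\Phi_*-\Delta d_i-1-\ln3.$$
With $\bar d=\frac1k\sum_id_i$, equation (5) now implies
$$\mathcal L_{\rm joint}(Z)\ge L_0+\alpha\Phi_*-\alpha\Delta\bar d-4.$$

If $Z$ is within $k$ of optimal, comparison with (6) gives $\alpha\Delta(1-\bar d)\le6k$. Hence $1-\bar d\le1/50$. The best guess of $C_i$ from $(S,Z)$ errs with probability $(1-d_i)/2$, so the average error is at most $1/100$. Fano's inequality gives
$$\lambda(Z)=I(C;S,Z)\ge k\big(\ln2-H_b(0.01)\big)\ge0.6k.$$

**Step 6: The codes.** We use Reed–Muller codes. Let $s\ge4$ be a power of two, and suppose $k\le(s/2\mu)^\mu$. A grid in $\mathbb F_s^\mu$ of side $\lfloor(s-2)/\mu\rfloor+1$ contains distinct points $x_1,\dots,x_k$. Interpolation on this grid gives a polynomial $P_c$ of total degree at most $s-2$, with $P_c(x_i)\in\{0,1\}$ and $(-1)^{P_c(x_i)}=c_i$.

Fix an $\mathbb F_2$-linear map $\chi:\mathbb F_s\to\mathbb F_2$ with $\chi(1)=1$. Set $w_y(c)=(-1)^{\chi(P_c(y))}$ for $y\in\mathbb F_s^\mu$. The values of $P_c$ sum to zero on every line, so the punctured lines through $x_i$ are disjoint recovery sets. Thus $n=s^\mu$ and $m\ge n/s$. The second condition in (3) holds with
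$$k=\big\lfloor\min\{(s/2\mu)^\mu,\ \tau/Ks\}\big\rfloor.$$

In general, take $\mu=\lceil\sqrt{\ln\tau/\ln\ln\tau}\,\rceil$ and the largest $s$ with $s^\mu\le\tau/\ln^2\tau$. The first condition in (3) holds for large $\tau$, because $T\ge\tau$. We have $(s/2\mu)^\mu\ge\tau/((4\mu)^\mu\ln^2\tau)$. Both $s$ and $(4\mu)^\mu$ are $\exp(O(\sqrt{\ln\tau\ln\ln\tau}))$, which proves statement 1.

If $\delta\le T^{-\omega}$, then $T\ge\tau^{1+\omega/2}$. Put $\zeta=2+4/\omega$, take the least $s\ge(\ln\tau)^\zeta$, and let $\mu=\lfloor(1+\omega/4)\ln\tau/\ln s\rfloor$. Then $n\le\tau^{1+\omega/4}$, so the first condition holds for large $\tau$. Eventually $2\mu\le s^{1/\zeta}$. Since $(1+\omega/4)(1-1/\zeta)>1$, for large $\tau$ we get
$$(s/2\mu)^\mu\ge(\tau^{1+\omega/4}/s)^{1-1/\zeta}\ge\tau.$$
Hence $k=\lfloor\tau/Ks\rfloor$, as claimed. ∎

## 5 Discussion: How Many Verified Steps Are Needed

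Suppose a reward designer must force $k$ nats of causal information into the optimum, where $k$ is large and the defect is at most $\delta\le1$. The theorems give the number of binary verdicts required by the best possible design.

| Scoring | Verdicts required | Maximal retention at $\delta=1$ |
|---|---|---|
| Step-wise | $\Theta(k^{3/2}/\sqrt\delta)$ | $\Theta(T^{2/3})$ |
| Joint | $k^{1+o(1)}/\sqrt\delta$ | $T^{1-o(1)}$ |

For both objectives, retention tends to zero uniformly over sources when $\delta T^2\to0$. Above that scale, the step-wise objective is limited because a few simulated rewards estimate all of its marginals at once. The joint objective also depends on relations among the verdicts, and Theorem 3 places the causal signal in those relations.

## 6 Conclusion

We quantified how far shortcut screening survives an imperfect screening assumption, and how strongly process rewards can counteract it. The orders are exact for outcome rewards and for step-wise supervision. For joint supervision the exponent is exact, and it is strictly larger than the step-wise exponent.

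## Limitations

**The Remaining Factor.** Theorem 3 matches the upper bound within a polylogarithmic factor when $\delta\le T^{-\omega}$, and within a subpolynomial factor in general. We do not know whether $\Lambda_{\rm joint}=\Theta(T\sqrt\delta)$. Better parity codes would improve the bound through (3).

**The Model.** Our results concern IB optima at fixed $\beta$, with rewards treated as labels of the input. They do not describe SGD trajectories or imply a level of out-of-distribution accuracy.

**Extremal Sources.** The constructions determine what can be guaranteed from $\delta$ and $T$ alone. Natural tasks may retain much less.

## Appendix A: Proof of the Incidence Inequality

Regard each triple as an edge from $Y^+$ to $Y^-$, colored by $v$. This bipartite graph is $Q$-regular, and the edges at a vertex have distinct colors. Two distinct vertices on one side have at most one common neighbor, since $r+ab=r'+a'b$ has at most one solution $b$ when $(a,r)\ne(a',r')$.

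Let $f$ assign to each vertex its marginal probability, so that $f$ has total mass one on each side. Let $\varphi$ be the law of $v$. By Jensen's inequality,
$$H(a,b,r)-\tfrac34\big[H(Y^+)+H(Y^-)\big]-\kappa H(v)\le\ln\Sigma,$$
where
$$\Sigma=\sum_{\text{edges}}f(Y^+)^{3/4}f(Y^-)^{3/4}\varphi(v)^\kappa.$$
Call a vertex *heavy* if its mass is at least $Q^{-1/10}$, and *light* otherwise. Each side has at most $Q^{1/10}$ heavy vertices.

**Step 1: Exceptional edges.** At most $Q^{1/5}$ edges join two heavy vertices. A light vertex with $d\ge2$ heavy neighbors accounts for $d(d-1)\ge d$ ordered pairs of heavy vertices, and no pair occurs twice. So at most $2Q^{1/5}$ edges join such vertices to heavy ones. Together, these edges contribute at most $3Q^{1/5}$.

**Step 2: Stars.** The remaining heavy–light edges form vertex-disjoint stars with heavy centers. For a star with center $y$ and leaf set $N_y$, Hölder's inequality bounds the contribution by
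$$Q^{1/4-\kappa}\big(f(y)f(N_y)\big)^{3/4}\le Q^{1/4-\kappa}\,\frac{f(y)+f(N_y)}2.$$
The total mass is two, so all stars together contribute at most $Q^{1/4-\kappa}$.

**Step 3: Light edges.** Here we use $\varphi\le1$. Edges with an endpoint of mass at most $Q^{-4}$ contribute at most $Q^3\cdot Q^{-3}=1$. On each side, split the other light vertices into $O(\ln Q)$ classes with masses in $(1/2P,1/P]$, where $P=2^iQ^{1/10}$ and $i\ge0$. Such a class has at most $2P$ vertices.

Consider classes on opposite sides with parameters $P\le P'$. They span at most $2QP$ edges. As in Kővári et al. (1954), the degrees from the second class into the first satisfy $\sum d(d-1)\le4P^2$. By Cauchy–Schwarz, they also span at most $2P'+3P\sqrt{P'}$ edges. Their contribution is therefore at most
$$\frac{2\min\{QP,P'\}+3P\sqrt{P'}}{(PP')^{3/4}}\le2Q^{1/4}P^{-1/2}+3\le2Q^{1/5}+3,$$
where we used $\min\{QP,P'\}\le(QP)^{1/4}P'^{3/4}$.

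Summing the three parts gives $\Sigma\le Q^{1/4-\kappa}+O(Q^{1/5}\ln^2Q)$. Since $\frac14-\kappa-\frac15=\frac1{40}$,
$$\ln\Sigma\le(\tfrac14-\kappa)h+O(Q^{-1/50}).\qquad∎$$
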